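# The Limits of Finding and Only Finding Differential Nash Equilibria with Smooth Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Follow-the-Ridge (double-FTR) converges locally to and only to differential Nash equilibria (DNE), provided that the game Jacobian is invertible at all of its fixed points. We ask whether any time-invariant, finite-memory update that depends smoothly on the game can do without this assumption. We require two properties. Every DNE, degenerate ones included, must be linearly stable transversally to the kernel of the game Jacobian. Almost every convergent run must end at a point satisfying the first- and second-order necessary conditions for a Nash equilibrium.

We prove that a translation-invariant algorithm with both properties exists **if and only if one of the two players has at most two parameters**. In every dimension, no smooth second-order update has both. The two properties also force a local contraction factor of at least $1-O(\kappa^{-4})$ on certain quadratic games of condition number $\kappa$, where double-FTR attains $1-\Theta(\kappa^{-2})$. Third derivatives suffice in all feasible dimensions, and the exponent 4 is attained when one player has a single parameter.

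## 1 Introduction

In minimization, gradient descent is attracted to nondegenerate local minima and almost never converges to a strict saddle (Lee et al., 2019). Both properties fail for gradient play in general-sum games (Mazumdar et al., 2020).

Several algorithms restore them under an extra assumption. Mazumdar et al. (2019) and Gupta et al. (2024) treat zero-sum games, and the double-FTR algorithm of Bao & Zhang (2023) treats general-sum games. Each assumption prevents the update from vanishing where the players' gradients do not. The assumption of Bao & Zhang also excludes degenerate equilibria.

We study what becomes of the general-sum guarantee without it. Consider smooth algorithms that *find* every DNE, including the degenerate ones, and *only find* equilibria, in the senses defined in Section 2. Let the players have $n$ and $m$ parameters.

- **Dimension.** A translation-invariant algorithm of this kind exists exactly when $\min(n,m)\le2$.
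- **Rate.** Every algorithm of this kind has contraction factor at least $1-O(\kappa^{-4})$ on a family of quadratic games. This is tight when $\min(n,m)=1$.
- **Order.** No algorithm of this kind is second-order, although DNE are defined by second-order conditions. Order three suffices when $\min(n,m)\le2$.

All three lower bounds allow memory. The first two even allow full knowledge of the game.

Section 2 sets up the model, and Section 3 states the results. Sections 4 and 5 discuss existing algorithms and earlier work. The proofs are in Appendix A.

## 2 Background

### 2.1 Games, equilibria and algorithms

A game is a pair $G=(f,g)$ of $C^\infty$ functions of $z=(x,y)\in\mathbb R^n\times\mathbb R^m$. Player 1 minimizes $f$ over $x$, and player 2 maximizes $g$ over $y$. Write

$$\omega=\begin{bmatrix}\omega_x\\ \omega_y\end{bmatrix}=\begin{bmatrix}\nabla_xf\\-\nabla_yg\end{bmatrix},\qquad J=D\omega=\begin{bmatrix}J_{xx}&J_{xy}\\J_{yx}&J_{yy}\end{bmatrix},\qquad S=\begin{bmatrix}J_{xx}&0\\0&J_{yy}\end{bmatrix}.$$

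A point is *critical* if $\omega=0$. Every local Nash equilibrium is critical and has $S\succeq0$. A *DNE* is a critical point with $S\succ0$. It is *regular* if $J$ is invertible there, and *degenerate* otherwise.

**Definition 2.1 (Algorithm).** A state $s=(z,w)\in\mathbb R^N$ consists of the strategies and a possibly empty memory $w$. We identify $z$ with $(z,0)$. An algorithm assigns to each game a map $V_G:\mathbb R^N\to\mathbb R^N$ and runs

$$s_{t+1}=s_t-\gamma V_G(s_t),\qquad s_0=(z_0,0).\tag{1}$$

- It is *smooth* if $(\lambda,s)\mapsto V_{G_\lambda}(s)$ is $C^\infty$ for every smooth finite-dimensional family of games $G_\lambda$.
- It is *translation-invariant* if $V_{G(\cdot+c)}(z,w)=V_G(z+c,w)$.
- It has *order $k$* if $V_G(s)$ is a $C^\infty$ function of $s$ and of the derivatives of $f,g$ at $z$ of orders $0,\dots,k$. Such an algorithm is smooth.

For our lower bounds, the algorithm need only be defined where $S\succ0$.

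**Definition 2.2 (Finding).** An algorithm *finds* a DNE $z^*$ if $V_G(z^*)=0$, the eigenvalue zero of $DV_G(z^*)$ has algebraic multiplicity $\dim\ker J(z^*)$, and all other eigenvalues have positive real part.

At a regular DNE, this is strict stability for small $\gamma$. In a quadratic game, the DNE fill the affine space $z^*+\ker J$, and Definition 2.2 is the spectral criterion for local linear convergence to that space. Our lower bounds use only these two cases.

**Definition 2.3 (Only finding).** An algorithm *only finds equilibria* if, for every game and almost every $\gamma>0$ and $z_0$, the run either fails to converge or has a limit with $\omega=0$ and $S\succeq0$.

**Definition 2.4 (Stalling).** An algorithm *stalls* on a game if there are $\gamma_0>0$ and a neighborhood of the state $0$ from which every run converges to a non-critical point. This must hold for all learning rates in $(0,\gamma_0]$, even if they vary with $t$.

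An algorithm that stalls on some game violates Definition 2.3.

### 2.2 Issues with the full-rank assumption

With equal learning rates, double-FTR is $V=S^{-1}J^\top\omega$. At a DNE, its Jacobian $S^{-1}J^\top J$ is similar to a positive semidefinite matrix of the same rank as $J$. So it finds every DNE, regular or not.

Now take

$$f=\tfrac12(x-y)^2+x(1+y^2),\qquad g=-\tfrac12(x-y)^2.$$

Here $S=I$, so double-FTR is gradient descent on

$$\tfrac12|\omega|^2=\big(x-y+\tfrac12(1+y^2)\big)^2+\tfrac14(1+y^2)^2 .$$

The point $(-\frac12,0)$ is strictly stable for small $\gamma$, yet $\omega=(\frac12,\frac12)$ there. This persists under perturbation. The full-rank assumption of Bao & Zhang therefore excludes an open set of games on which its conclusion would fail. The question is whether a different algorithm can do better.

## 3 Limits of finding and only finding

### 3.1 A dimension threshold

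**Theorem 1.** *A smooth translation-invariant algorithm that finds every DNE and only finds equilibria exists if and only if $\min(n,m)\le2$. More precisely:*

*(a) If $n,m\ge3$, every smooth translation-invariant algorithm that finds all DNE of quadratic games stalls on some quadratic game with $S=I$.*

*(b) If $\min(n,m)\le2$, some memoryless, translation-invariant algorithm of order three finds every DNE and only finds equilibria.*

For (a), we take a sphere of games whose planes of equilibria are the tangent planes of that sphere. A small perturbation removes every equilibrium. The algorithm is still attracted to a nearby plane, so it must drift along that plane to avoid converging. The drifts form a tangent vector field on the sphere, and one of them must vanish.

### 3.2 The price in rate and in derivatives

The game in Theorem 1(a) is specially chosen. The next two obstructions hold in all dimensions and, for algorithms of finite order, on open sets of games.

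A *line game* $Q=(f_0,g_0)$ is a pair of quadratic forms with $S\succ0$ whose Jacobian $J_0$ has a one-dimensional kernel $\mathbb Rr$. An example is the coordination game $f_0=-g_0=\frac12(x-y)^2$. Adding squares of further coordinates gives line games in all dimensions.

Let $\ell$ span $\ker J_0^\top$. Since $S\succ0$, we have $r_y\ne0$ and $\ell_x\neq0$. Choose $\xi=(0,\xi_y)$ with $\xi^\top r=1$, and put $b=(\ell_x,0)$. For smooth $h:\mathbb R\to\mathbb R$, define

$$Q_h=\big(f_0+(b^\top z)\,h(\xi^\top z),\ g_0\big),\qquad\text{so that}\qquad \omega=J_0z+h(\xi^\top z)\,b.\tag{2}$$

The matrix $S$ is unchanged. Multiplying $\omega$ by $\ell^\top$ shows that the critical points are the points $tr$ with $h(t)=0$, and all of them are DNE. Since $\operatorname{adj}J_0$ is a nonzero multiple of $r\ell^\top$, the determinant of $J$ is a nonzero constant times $h'(\xi^\top z)$.

Let $Q^\sigma$ be the quadratic game with $h(t)=\sigma t$. For small $\sigma\ne0$, its unique equilibrium is a regular DNE at the origin, and its Jacobian has condition number $\kappa=\Theta(1/|\sigma|)$. Below, $\rho$ denotes the spectral radius.

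**Assumption 1.** The algorithm is smooth, finds every regular DNE, and finds the origin of the line game $Q$.

**Theorem 2 (Rate).** *Under Assumption 1, at least one of the following holds.*

*(i) The algorithm stalls on cubic games with coefficients arbitrarily close to those of $Q$.*

*(ii) There is a constant $C$ such that, for all small $\sigma$ and all $\gamma>0$,*
$$\rho\big(I-\gamma DV_{Q^\sigma}(0)\big)\ge1-C\sigma^4 .$$

**Theorem 3 (Order).** *Under Assumption 1, an algorithm of order two stalls on the cubic game $Q_h$ with $h(t)=\varepsilon(\lambda+t^2/\lambda)$, for all small $\varepsilon>0$ and all $0<\lambda<\lambda_0(\varepsilon)$.*

Intuitively, the algorithm must move toward a zero of $h$ whether $h$ is rising or falling. It is then drawn from both sides into a positive minimum of $h$. It can avoid this only by reacting very weakly to the slope of $h$ and also inspecting the curvature of $h$.

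**Remark 1.** For an algorithm of order $k$, the stalling in Theorems 2 and 3 follows from strict inequalities on a bounded ball (Lemma 1). It survives every perturbation that is $C^{k+1}$-small on that ball. We may also change $h$ far away so that it has exactly one zero, which is simple. Thus the algorithm stalls on a game with a unique Nash equilibrium, which is regular, and in which each loss is strongly convex in its player's own variable.

### 3.3 A matching algorithm

Write $\omega=(\omega_1,\omega')$, and let $J'$ be $J$ without its first row. We use three auxiliary objects:

- $\psi(u)=e^{-1/u}$ for $u>0$ and $\psi(u)=0$ otherwise, applied to symmetric matrices through their eigenvalues;
- a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
- the rotation $R_\theta$ of the first two coordinates by the angle $\theta$.

The symbol $\partial_\tau$ denotes the derivative with respect to $z$ in the direction $\tau$.

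**Algorithm 1.** At the current point, compute:

1. $\delta=\det J$, $\quad\tau=\operatorname{adj}(J)e_1$, $\quad\alpha=|\tau|^2\det\psi(S)$.
2. $\bar\alpha=\alpha/(1+\delta^4)$, $\quad\zeta=\bar\alpha\delta^3$, $\quad q=3\bar\alpha\delta\,\partial_\tau\delta+\delta^2\partial_\tau\bar\alpha$.
3. $\theta=\pi\,\chi(q)\,\chi\big(\tfrac12-|\omega-\zeta e_1|^2/\zeta^2\big)$ if $\zeta\ne0$, and $\theta=0$ otherwise.
4. $\Phi=\big(\alpha(\zeta\omega_1-|\omega|^2),\ \psi(\alpha^2-|\omega|^2)\,\omega'\big)$.
5. $V=\begin{bmatrix}\tau&J'^\top\end{bmatrix}R_\theta\Phi+\big(\psi(|\omega|^2-\alpha^2)+\operatorname{tr}\psi(-S)\big)e_2$.

Third derivatives enter only through $q$. It detects when a non-critical fixed point is about to become stable, and the rotation keeps that point unstable.

**Theorem 4.** *Algorithm 1 is translation-invariant, has order three, and only finds equilibria. It finds every DNE at which $J'$ has full row rank. These include all regular DNE, and all DNE when $n=1$. If $J'$ has full row rank on a line game $Q$, then for every small fixed $\gamma>0$,*
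$$\rho\big(I-\gamma DV_{Q^\sigma}(0)\big)=1-\Theta(\sigma^4).$$

Every line game meets the rank condition once $x$ is reordered so that $\ell_1\ne0$. Hence, under Assumption 1, Theorems 2 and 3 are sharp for every line game.

**Remark 2.** The requirement at a degenerate DNE cannot be dropped from Theorem 3. Appendix A.5 gives a second-order variant that finds every *regular* DNE and only finds equilibria. Our lower bounds do not cover algorithms that abandon all degenerate DNE.

## 4 Connection with other algorithms

Consider $V=PJ^\top\omega$, where $P$ is a smooth function of the Hessians that is symmetric positive definite whenever $S\succ0$. This covers double-FTR, its damped implementation and Hamiltonian gradient descent. These algorithms satisfy Assumption 1. On $Q^\sigma$, their smallest eigenvalue is $\Theta(\sigma^2)$, because $\det DV=\det P\,(\det J)^2$. By Theorem 2, no smooth modification that retains Assumption 1 and this rate can remove the false limits, whatever memory or derivatives it uses.

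Our constructions borrow two ridge-following ideas. The vector $\tau$ is tangent to the curve $\omega'=0$, as in the methods of Branin (1972) and Daskalakis et al. (2023). The proof of Theorem 1(b) uses the follower's correction of Wang et al. (2019). The constructions establish sharpness and are not intended for practical use.

## 5 Related work

Gupta et al. (2024) assume that a nonzero $\omega$ never lies in $\ker J^\top$, and list relaxing this as future work. For zero-sum games, Mazumdar et al. (2019) remove their analogous assumption with a time-varying term. Chen et al. (2026) give methods whose limits are exactly the local minimax points, or exactly the strict ones. They use tests that keep the reported sequence from converging elsewhere. Such devices, like randomized and discontinuous rules, lie outside our model.

Earlier impossibility theorems restrict the dynamics or demand global convergence. Hart & Mas-Colell (2003) consider uncoupled dynamics, and Demichelis & Ritzberger (2003) relate stability under payoff-improving dynamics to the index. Letcher (2021) constructs games whose only critical point is a strict maximum. Milionis et al. (2022) and Soleymani et al. (2026) exhibit equilibrium sets whose topology prevents global attraction.

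We allow full coupling and require only local attraction. Our algorithms may cycle or diverge elsewhere. The obstruction in Theorem 1 comes from a family of games, in the spirit of McMullen's (1987) theorem on root-finding.

Ibrahim et al. (2020) prove condition-number lower bounds for linear iterations on quadratic games. Theorem 2 has a different source: correct behavior on nearby cubic games limits the speed on quadratic ones.

## 6 Conclusion

For smooth translation-invariant algorithms, finding every DNE and only finding equilibria are compatible exactly when $\min(n,m)\le2$. The least possible order is then three. When $\min(n,m)=1$, the best contraction factor on the games $Q^\sigma$ is $1-\Theta(\kappa^{-4})$. We have not determined the best rate when $\min(n,m)=2$ and all DNE must be found.

## A Deferred proofs

### A.1 Proof of Theorem 1(a)

Let $n=m=3$. In higher dimensions, add $\frac12x_i^2$ to $f$ and $-\frac12y_j^2$ to $g$ for each extra coordinate. For a unit vector $p\in\mathbb R^3$, set

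$$f=\tfrac12\big|x-y+(p^\top y)e_3+\varepsilon e_1\big|^2,\qquad g=-\tfrac12|x-y|^2 .$$

Then $S=I$ and $\omega=(x-y+(p^\top y)e_3+\varepsilon e_1,\ y-x)$. For $\varepsilon\neq0$ there is no critical point. For $\varepsilon=0$, the DNE form the plane

$$K_p=\ker J=\{(u,u):u\perp p\}.$$

Both objectives are invariant under translation by $K_p$, and hence so is the update $V_{p,\varepsilon}$.

Let $\Pi_p$ be the orthogonal projection of $\mathbb R^N$ onto $K_p^\perp$. The matrix $DV_{p,0}(0)$ annihilates $K_p$. Since the algorithm finds the origin, all eigenvalues of $A_p=\Pi_pDV_{p,0}(0)|_{K_p^\perp}$ have positive real part.

Fix a small $\varepsilon\neq0$. By the implicit function theorem and compactness of the sphere, there is a unique small $s(p)\in K_p^\perp$ with $\Pi_pV_{p,\varepsilon}(s(p))=0$. It is continuous in $p$ and uniformly $O(\varepsilon)$. The vectors $V_{p,\varepsilon}(s(p))\in K_p\cong p^\perp$ form a continuous tangent field on the two-sphere. By the hairy ball theorem, $V_{p,\varepsilon}(s(p))=0$ for some $p$. Fix this $p$.

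By invariance, $\bar s_t=\Pi_ps_t$ follows the iteration $\bar s_{t+1}=\bar s_t-\gamma_t\Pi_pV_{p,\varepsilon}(\bar s_t)$. Use the norm given by the Lyapunov equation for $A_p$. For $\gamma_t\le\gamma_0$ and $\bar s_t$ in a ball about $s(p)$,

$$\|\bar s_{t+1}-s(p)\|\le(1-\nu\gamma_t)\|\bar s_t-s(p)\|.$$

By compactness, $\nu>0$, $\gamma_0$ and the radius can be chosen independently of $p$ and of small $\varepsilon$. So the ball contains a neighborhood of $0$.

Telescoping gives $\sum_t\gamma_t\|\bar s_t-s(p)\|<\infty$. Moreover, $V_{p,\varepsilon}(s_t)=V_{p,\varepsilon}(\bar s_t)=O(\|\bar s_t-s(p)\|)$. Thus the full run has finite length and converges. Its limit is non-critical. ∎

### A.2 A trapping lemma

Suppose that Assumption 1 holds. Every DNE of a game $Q_h$ is a zero of the update: this is assumed for regular DNE, and follows for the others by perturbing $h'$. Hence $L_0=DV_Q(0)$ satisfies $L_0r=0$, and its other eigenvalues have positive real part.

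Let $E=\operatorname{range}L_0$, and write $s=s^cr+s^E$ with $s^E\in E$. Choose a norm on $E$ and $\nu,\gamma_0>0$ such that

$$\|(I-\gamma L_0)u\|\le(1-\gamma\nu)\|u\|\qquad(u\in E,\ 0<\gamma\le\gamma_0).$$

Put $\|s\|=\max(|s^c|,\|s^E\|)$ and $K=\{s:s^c\ge\|s^E\|\}$. The next proof uses the standard order-interval argument for monotone systems (Smith, 1995).

**Lemma 1.** *Let $V$ be $C^1$ with $\|DV-L_0\|<\nu/2$ on the ball $\|s\|\le4R$. Suppose that two points $p_\pm$ satisfy $\|p_\pm\mp Rr\|<R/2$ and $\pm V(p_\pm)\in\operatorname{int}K$. Then $\Omega=(p_-+K)\cap(p_+-K)$ is a neighborhood of $0$ inside the ball. Every run from $\Omega$ with learning rates in $(0,\gamma_0]$ stays in $\Omega$ and converges.*

*Proof.* Since $\pm p_\pm\in\operatorname{int}K$, the origin is interior to $\Omega$. On $\Omega$ we have $|s^c|<3R/2$ and $\|s^E\|<R/2+3R$.

Let $\|A-L_0\|\le\nu/2$ and $v'=(I-\gamma A)v$. Then

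$$|v'^c-v^c|\le\tfrac{\gamma\nu}2\|v\|,\qquad \|v'^E\|\le(1-\gamma\nu)\|v^E\|+\tfrac{\gamma\nu}2\|v\|.\tag{3}$$

So $I-\gamma A$ preserves $K$. Averaging $DV$ along segments shows that $T=\mathrm{id}-\gamma V$ satisfies $T(s)-T(s')\in K$ whenever $s-s'\in K$ and both points lie in the ball. For $s\in\Omega$, it follows that

$$T(s)-p_-=T(s)-T(p_-)-\gamma V(p_-)\in K.$$

Likewise $p_+-T(s)\in K$. Thus $\Omega$ is invariant.

The velocities $v_t=V(s_t)$ obey $v_{t+1}=(I-\gamma_tA_t)v_t$, where $A_t$ is an average of $DV$. If some $v_t$ lies in $K$ or $-K$, all later ones lie in the same cone. Then $s_t^c$ is eventually monotone and $\|v_t\|=|v_t^c|$, so $\sum\gamma_t\|v_t\|<\infty$.

Otherwise $\|v_t\|=\|v_t^E\|$ for all $t$, and (3) gives $\|v_{t+1}\|\le(1-\gamma_t\nu/2)\|v_t\|$. The sum is again finite. In both cases the run converges. ∎

### A.3 Proof of Theorem 2

Let $\mu(\sigma)$ be the eigenvalue of $DV_{Q^\sigma}(0)$ near zero. It is simple, so it is real and smooth in $\sigma$. It vanishes at $0$ and is positive for small $\sigma\ne0$. Hence

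$$\mu(\sigma)=c\sigma^2+c'\sigma^3+O(\sigma^4),\qquad c\ge0 .$$

**Case $c=0$.** Positivity forces $c'=0$. Another eigenvalue stays bounded away from zero, so the spectral radius is at least $1$ once $\gamma$ exceeds some constant $\Gamma$. For $\gamma\le\Gamma$ it is at least $1-\Gamma\mu(\sigma)$. This gives (ii).

**Case $c>0$.** For small $(t,a,\sigma,\beta)$, consider

$$h(u)=a+\sigma(u-t)+\beta(u-t)^2.$$

Since $L_0|_E$ is invertible, there is a unique small point $p\in tr+E$ at which $V_{Q_h}(p)$ is a multiple $vr$ of $r$. Both $p$ and $v$ are smooth in $(t,a,\sigma,\beta)$. If $a=0$, then $tr$ is a DNE, so $p=tr$ and $v=0$. Therefore $v=a\,\bar v(t,a,\sigma,\beta)$ with $\bar v$ smooth.

Fix such an $h$ with $a=0$. Re-expanding it about $u$ gives

$$V_{Q_h}\big(p(u,h(u),h'(u),\beta)\big)=h(u)\,\bar v(u,h(u),h'(u),\beta)\,r .$$

Differentiate at $u=t$. With $L=DV_{Q_h}(tr)$ and some bounded $e\in E$, we get

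$$L(r+e)=\sigma\,\bar v(t,0,\sigma,\beta)\,r.$$

Let $\mu_L$ be the eigenvalue of $L$ near zero. As the parameters tend to zero, its normalized left eigenvector tends to the functional $s\mapsto s^c$. Applying this eigenvector gives

$$\sigma\,\bar v(t,0,\sigma,\beta)=\mu_L\,(1+o(1)).$$

For $\sigma\ne0$ the DNE is regular, so $\mu_L>0$ and $\bar v(t,0,\sigma,\beta)$ has the sign of $\sigma$. By continuity, $\bar v(t,0,0,\beta)=0$. Taking $t=\beta=0$ also gives $\partial_\sigma\bar v(0)=c$. Near the origin, then, $\partial_\sigma\bar v\ge c/2$ and $|\partial_a\bar v|\le C_1$ for some $C_1$.

Now take $h(u)=\beta(R^2+u^2)$ with $\beta>0$, and expand it about $t=\pm R$. We obtain

$$\pm\bar v(\pm R,\,2\beta R^2,\,\pm2\beta R,\,\beta)\ge\beta R\,(c-2C_1R).$$

Fix $R$ so small that $2C_1R<c$ and $\|DV_Q-L_0\|<\nu/4$ on the ball of radius $4R$. For all small $\beta>0$, the two corresponding points $p_\pm$ satisfy the hypotheses of Lemma 1. Since $h>0$, the game has no critical point. This gives (i). ∎

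### A.4 Proof of Theorem 3

**Linearizing in the gradient.** Write the update as $V(s,G(z),\nabla G(z),H(z))$, where $H$ is the pair of Hessians. It vanishes whenever $w=0$, $\omega=0$ and $S\succ0$. For invertible $J$, this holds because the data describe a regular DNE of a quadratic game. The general case follows by continuity.

So the linear part of $V$ in its first three arguments, at $(0,0,0,H)$, has the form

$$V^0=M(H)\,\omega+P(H)\,w$$

with $M$ and $P$ smooth. The matrix $L(H)=[\,M(H)J\ \ P(H)\,]$ is the Jacobian of the update at the origin, for the pair of quadratic forms with Hessians $H$. It equals $L_0$ at the Hessians of $Q$. Its eigenvalues have positive real part whenever $J$ is invertible.

**Trapping $V^0$.** Take $G=Q_h$ with $h(t)=\varepsilon(1+t^2)$. On the ball of radius $4$, the field $V^0_G$ is within $O(\varepsilon)$ of $s\mapsto L_0s$ in the $C^1$ norm. The implicit function theorem gives points $p_\pm=\pm r+O(\varepsilon)$ with $V_G^0(p_\pm)=v_\pm r$.

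Write $p_\pm=(z,w)$ and $t=\xi^\top z=\pm1+O(\varepsilon)$. Set

$$z^*=\Big(t-\frac{h(t)}{h'(t)}\Big)r=\frac{t^2-1}{2t}\,r=O(\varepsilon).$$

By (2), $\omega(z)=J(z)(z-z^*)$. Hence

$$v_\pm r=L(H(z))\,(p_\pm-z^*).$$

Since $h'(t)\ne0$, the eigenvalue $\mu$ of $L(H(z))$ near zero is positive. Applying its left eigenvector gives $v_\pm=\mu\,(\pm1+O(\varepsilon))$. For small $\varepsilon$, therefore, $V_G^0$ satisfies the hypotheses of Lemma 1 with $R=1$.

**Returning to $V$.** The game in the theorem is $G_\lambda(z)=\lambda^2G(z/\lambda)$. In the rescaled state, its update is

$$\lambda^{-1}V_{G_\lambda}(\lambda s)=\lambda^{-1}V\big(\lambda s,\ \lambda^2G(z),\ \lambda\nabla G(z),\ H(z)\big).$$

This converges to $V_G^0$ in $C^1$ on the ball as $\lambda\to0$. The hypotheses of Lemma 1 are open, so they hold for small $\lambda$. Since $G_\lambda$ has no critical point, the algorithm stalls. ∎

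### A.5 Proof of Theorem 4

Call a matrix *unstable* if it has an eigenvalue with negative real part. Every real matrix with negative determinant is unstable. The next lemma is the usual saddle-avoidance argument (Lee et al., 2019), with generic learning rates as in Muşat & Boumal (2025).

**Lemma 2.** *A smooth memoryless algorithm only finds equilibria if, at every zero of every $V_G$, either $DV_G$ is unstable or both $\omega=0$ and $S\succeq0$.*

*Proof.* Let $T=\mathrm{id}-\gamma V_G$. For each $z$, the matrix $DT(z)$ is singular for only finitely many $\gamma$. By Fubini's theorem, for almost every $\gamma$ it is invertible almost everywhere. For such $\gamma$, preimages of null sets under $T$ are null.

At an unstable zero, split the space into invariant subspaces $E_u\ne0$ and $E_{cs}$, according to whether the eigenvalues of $DT$ have modulus greater than $1$. Use adapted norms and a small closed ball about the zero. If the difference of two runs in the ball has its larger component in $E_u$, this remains so and the difference grows geometrically. Hence the closed set of points whose runs stay in the ball meets each translate of $E_u$ at most once, and is null.

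The interiors of countably many such balls cover the unstable zeros. A run converging to one of these zeros starts in an iterated preimage of one of the null sets. ∎

**Smoothness.** The matrix function $\psi$ is smooth, so only $\theta$ needs checking. If $\zeta=0$, then $\delta=0$ or $\bar\alpha=0$. In the latter case $\partial_\tau\bar\alpha=0$, because $\bar\alpha\ge0$. Either way $q=0$, so $\theta$ vanishes for all nearby values of the derivatives of $f,g$.

**Zeros.** We have $J\tau=\delta e_1$, so $J'\tau=0$. The entries of $\tau$ are the signed maximal minors of $J'$. Thus $\alpha>0$ exactly when $S\succ0$ and $J'$ has full row rank, and then $B=[\,\tau\ \ J'^\top]$ is invertible. Also $|\zeta|\le0.6\alpha$, and $\theta\ne0$ implies $|\omega-\zeta e_1|<|\zeta|/2$, so that $0<|\omega|<\alpha$.

- If $\alpha=0$, then $\Phi=0$. So $V=0$ exactly when $\omega=0$ and $S\succeq0$.
- If $0<\alpha\le|\omega|$, then $V$ is a nonzero multiple of $\tau$ plus a multiple of $e_2$. These two vectors are independent, since $J'\tau=0$ while $J_{22}>0$. So $V\ne0$.
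- If $|\omega|<\alpha$, then $V=BR_\theta\Phi$. This vanishes exactly when $\omega=0$ or $\omega=\zeta e_1$.

**Stability.** At a zero of the last kind, $DV=BR_\theta D\Phi$ is similar to $R_\theta D\Phi\,B$, and

$$D\Phi\,B=\begin{bmatrix}\mu&*\\0&\Lambda\end{bmatrix},\qquad \Lambda=\psi(\alpha^2-|\omega|^2)\,J'J'^\top\succ0 .$$

If $\omega=0$, then $\theta=0$ and $\mu=\alpha\zeta\delta=\alpha^2\delta^4/(1+\delta^4)$. This proves the claims about finding and about the rate. When $n=1$, the matrix $J'$ contains $J_{yy}$, so it has full row rank at every DNE.

If $\omega=\zeta e_1\ne0$, then $\partial_\tau\zeta=\delta q$ and $\partial_\tau\omega_1=\delta$ give

$$\mu=\alpha\zeta\delta\,(q-1),\qquad\text{where }\alpha\zeta\delta>0.$$

For $q<1$, the determinant of $DV$ is negative, whatever $\theta$ is. For $q\ge1$, we have $\theta=\pi$. Then $R_\theta D\Phi\,B$ is block triangular, and its lower block $\operatorname{diag}(-1,1,\dots,1)\Lambda$ has negative determinant. In both cases $DV$ is unstable, and Lemma 2 applies. ∎

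**The variant in Remark 2.** Replace $\chi(q)$ by $1$, and multiply $\Phi$ by $\psi(\zeta^2+|\omega|^2)$. Now $\theta$ is smooth except where $\zeta=0$ and $\omega=0$. On its support, $|\omega|\le3|\zeta|/2$, and its derivatives grow at most polynomially in $1/|\zeta|$. The new factor therefore makes $V$ smooth, of order two. The zeros are unchanged, regular DNE remain stable, and $\theta=\pi$ at every non-critical zero.

### A.6 Proof of Theorem 1(b)

Exchanging the players if necessary, assume that $n\le m$. Theorem 4 covers $n=1$, so let $n=2\le m$.

We use the following *flattening* fact twice. If $V$ is smooth on an open subset of a Euclidean space, there is a smooth $\eta>0$ on that subset such that $\eta V$ extends smoothly by zero. To see this, take a locally finite, compactly supported partition of unity $(\phi_i)$. Put $\eta=\sum c_i\phi_i$, with $c_i>0$ and $\|c_i\phi_iV\|_{C^i}\le2^{-i}$. Inside the open set, flattening preserves zeros and multiplies the derivative at each zero by a positive number.

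We first solve a problem in the plane.

**Lemma 3.** *There is a smooth map $U:\mathbb R^2\times\mathbb R^{2\times2}\to\mathbb R^2$ with the following properties.*

*(a) $U(0,X)=0$, and $D_hU(0,X)X$ has $\operatorname{rank}X$ eigenvalues with positive real part. The others are zero.*

*(b) Suppose that $U(h_j,X_j)=0$ with $0\ne h_j\to0$. Let the matrices $X_j$ and the linear maps $T_j:\mathbb R^2\to\mathbb R^{2\times2}$ be bounded. Then $D_hU\,X_j+D_XU\,T_j$, evaluated at $(h_j,X_j)$, is unstable for all large $j$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Write $Xh=ah+b\bar h$, $|X|^2=|a|^2+|b|^2$ and $\Delta=\det X=|a|^2-|b|^2$. If $Mh=Ph+P'\bar h$, then

$$\det(MX)=(|P|^2-|P'|^2)\Delta,\qquad \operatorname{tr}(MX)=2\operatorname{Re}(Pa+P'\bar b).\tag{4}$$

**Step 1: a field for $|X|=1$.** Choose a smooth function $A(\Delta)>0$ such that $c=A\bar a$ has two properties: $|c|-|b|$ has the sign of $\Delta$, and it equals $\Delta^5$ near $\Delta=0$. Interpolating between $A=(|b|+\Delta^5)/|a|$ near $\Delta=0$ and $A=1$ elsewhere achieves this.

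Choose a smooth $\varphi>0$ on $[0,\infty)$ with $\varphi'<0$ on $(0,\infty)$, with $\varphi(u)=1-u^2$ near $0$, and with $\varphi(u)=1/(2u^2)$ for $u\ge1$. Put

$$W(h)=ch+b\,\varphi(|h|)\,\bar h .$$

At a zero $h\ne0$ of $W$, we have $|c|=|b|\varphi<|b|$, so $\Delta<0$. In polar coordinates $h=ue^{i\vartheta}$, we have $W/h=c+b\varphi(u)e^{-2i\vartheta}$. This map has positive Jacobian determinant because $\varphi'<0$. Hence $\det D_hW>0$ at the zero.

Let $\chi_0$ be a smooth cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For small $\varepsilon>0$, set

$$U_1=W-\varepsilon\,\chi_0(|h|)\,(h^2+b\bar h).$$

We claim that $D_hU_1\,X$ is unstable at every zero $h\ne0$.

For $|h|\le1$, its determinant is negative by the computation above. For $1\le|h|\le2$, the same holds for small $\varepsilon$, by compactness in $(h,X)$. For $|h|\ge2$,

$$U_1=ch+\frac b{2h}-\varepsilon h^2-\varepsilon b\bar h .$$

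At a zero, its derivative has coefficients $P'=-\varepsilon b$ and

$$P=c-\frac b{2h^2}-2\varepsilon h=-c-\frac{3b}{2h^2}+2\varepsilon b\,\frac{\bar h}h .$$

We apply (4) in three cases.

- If $\Delta\ge0$, then $|b|\le|c|$, so $|P+c|\le(\frac38+2\varepsilon)|c|<|c|$. Since $ca>0$, the trace is negative.
- If $\Delta<0$ and $|P|>\varepsilon|b|$, the determinant is negative.
- If $\Delta<0$ and $|P|\le\varepsilon|b|$, the trace is at most $2\varepsilon|b|(|a|-|b|)<0$.

This proves the claim. For large $|h|$, the term $-\varepsilon h^2$ dominates the others, uniformly in $X$. Cut the others off there. This creates no zeros, and makes $U_1=-\varepsilon h^2$ outside a fixed disc.

**Step 2: all $X$.** Let $\hat h=h/|X|^3$ and $\hat X=X/|X|$. Define

$$U(h,X)=|X|^6\,U_1(\hat h,\hat X),\qquad U(h,0)=-\varepsilon h^2.$$

This is smooth away from $(0,0)$. Flattening at that point preserves (a) and (b), so it suffices to check them before flattening.

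For $X\ne0$, property (a) follows from (4) with $P=c$ and $P'=b$. The trace is positive, and the determinant is positive when $\Delta\ne0$ and zero otherwise. For $X=0$, the product in (a) is zero.

Zeros with $h\neq0$ have $X\ne0$ and bounded $\hat h$. At such a zero, for bounded $T$, the chain rule gives

$$D_hU\,X+D_XU\,T=|X|^4\big(D_hU_1\,(\hat X+Z)+D_XU_1\,T'\big),\tag{5}$$

where $\|Z\|=O(|X||\hat h|)$ and $\|T'\|=O(|X|)$. Suppose that (b) fails. Pass to a subsequence of failures along which $\hat h_j$ and $\hat X_j$ converge.

If $\lim\hat h_j\ne0$, then $X_j\to0$. The bracket in (5) converges to a matrix that is unstable by Step 1. Instability is an open condition, so this is a contradiction.

If $\hat h_j\to0$, then eventually $\hat h_j$ is a zero of $W$, with $|c|=|b|(1-|\hat h_j|^2)$. Here the coefficients refer to $\hat X_j$. So $\Delta\to0$ from below, and

$$|\hat h_j|^2=\frac{|\Delta|^5}{|b|},\qquad e^{2i\arg\hat h_j}=-\frac{b/|b|}{c/|c|}.$$

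These formulas define a local smooth branch $h_*(\hat X)$ of zeros, with $\|Dh_*\|=O(|\Delta|^{3/2})$. Along it, $D_XU_1=-D_hU_1\,Dh_*$. The bracket in (5) is therefore

$$D_hU_1\,\big(\hat X+O(|\Delta|^{3/2})\big).$$

The first factor has positive determinant. The second has determinant $\Delta+O(|\Delta|^{3/2})<0$. So the bracket is unstable, which is again a contradiction. ∎

**The algorithm.** Where $S\succ0$, define the follower's response and the Schur complement by

$$Y=-J_{yy}^{-1}J_{yx},\qquad X=J_{xx}+J_{xy}Y.$$

Let $\mathcal T=\begin{bmatrix}I\\Y\end{bmatrix}$. Then $J\mathcal T=\begin{bmatrix}X\\0\end{bmatrix}$ and $\dim\ker J=\dim\ker X$. Moreover,

$$D_z\big[U(\omega_x,X)\big]\,\mathcal T=D_hU\,X+D_XU\,(D_zX\,\mathcal T).\tag{6}$$

Let $\mathcal J$ be the vector space of *jets*, meaning the values of all derivatives of $f,g$ of order at most three at a point. Put

$$\mathcal F=\{\omega=0,\ S\succeq0,\ \det S=0\},\qquad \mathcal D=\{\omega=0,\ S\succ0\}.$$

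Then $\mathcal F$ is closed, and $\mathcal D$ is closed in $\mathcal J\setminus\mathcal F$. By Lemma 3(b), $\mathcal D$ has an open neighborhood $\mathcal O\subset\{S\succ0\}$ in which (6) is unstable whenever $U(\omega_x,X)=0$ and $\omega_x\ne0$.

Choose smooth cutoffs $\chi_1,\chi_2,\chi_3:\mathcal J\setminus\mathcal F\to[0,1]$ supported in $\mathcal O$. Require $\chi_1=1$ near $\mathcal D$, and $\chi_{i+1}=1$ near the support of $\chi_i$. Define

$$u=\chi_2\,U(\omega_x,X)+(1-\chi_2)e_1,\qquad\theta=\pi(1-\chi_1),\qquad V=\begin{bmatrix}u\\ \chi_3\,(Yu+J_{yy}^{-1}R_\theta\,\omega_y)\end{bmatrix}.$$

Here $R_\theta$ acts on $\mathbb R^m$, which is possible because $m\ge2$. Flatten $V$ along $\mathcal F$. The result is a memoryless, translation-invariant algorithm of order three. Its zeros in $\mathcal F$ are permitted by Lemma 2.

Consider a zero outside $\mathcal F$. Since $u=0$, we have $\chi_2>0$. So the jet lies in $\mathcal O$, $\chi_3=1$ nearby, and $\omega_y=0$. Near this zero, up to the flattening factor,

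$$V=B\begin{bmatrix}u\\R_\theta\omega_y\end{bmatrix},\qquad B=\begin{bmatrix}I&0\\Y&J_{yy}^{-1}\end{bmatrix}.$$

Hence $DV$ is similar to a positive multiple of

$$\begin{bmatrix}Du\\R_\theta D\omega_y\end{bmatrix}B=\begin{bmatrix}Du\,\mathcal T&*\\0&R_\theta\end{bmatrix}.$$

There are three cases.

- If $\chi_1=0$, then $R_\theta$ has the eigenvalue $-1$, so $DV$ is unstable.
- If $\chi_1>0$ and $\omega_x\ne0$, then $u=U(\omega_x,X)$ nearby. The upper block is (6), which is unstable.
- If $\chi_1>0$ and $\omega_x=0$, the point is a DNE. The diagonal blocks are $D_hU(0,X)X$ and $I$, so the algorithm finds it by Lemma 3(a).

Every DNE is a zero of the third kind. Lemma 2 shows that the algorithm only finds equilibria. ∎
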